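# Proportional Justified Representation Can Be Harder to Test than Extended Justified Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approval-based committee voting, extended justified representation (EJR) and its weakening, proportional justified representation (PJR), are both coNP-complete to test. We ask whether the two tests remain equally hard on structured elections. We prove that testing EJR Turing-reduces to testing PJR on every domain that is closed under deleting voters, cloning voters and candidates, and adding unapproved candidates. Unless P = NP, the converse fails in the Euclidean plane, where voters and candidates are given as discs and approval means intersection. There, EJR can be tested in polynomial time if the candidates, or the voters, have a bounded number of distinct radii, whereas testing PJR is coNP-complete with two candidate radii. On the line both tests are polynomial, and in three dimensions both are coNP-complete. We also show that testing EJR is fixed-parameter tractable in the maximum ballot size, whereas testing PJR is coW[1]-hard. This answers a question of Aziz and Huang (2016).

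## 1. Introduction

In approval-based committee voting, every voter names the candidates she finds acceptable, and $k$ candidates are elected. Two standard axioms say when such a committee is proportional: *extended justified representation (EJR)*, due to Aziz et al. (2017), and the weaker *proportional justified representation (PJR)*, due to Sánchez-Fernández et al. (2017). Both concern a group that is large enough to deserve $\ell$ seats and agrees on $\ell$ candidates. EJR asks that one member of the group approve $\ell$ winners. PJR asks only that the members approve $\ell$ winners between them.

Aziz et al. (2017) proved that testing EJR is coNP-complete, and Aziz and Huang (2016) proved the same for PJR by a similar reduction (see also Aziz et al., 2018). Aziz and Huang also identified four tractable cases and remarked that their arguments apply to both axioms. They asked whether testing PJR is fixed-parameter tractable (FPT) in the maximum ballot size $a$, or in the maximum number $d$ of voters approving a candidate. Their remark suggests a broader question: *does a restriction on the ballots that makes one axiom easy to test also make the other easy?*

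Later work has concentrated on other axioms and other settings. Brill and Peters (2023) introduced strengthenings, PJR+ and EJR+, that can both be tested in polynomial time. The closest result to ours is due to He, Vollen and Elkind (2026). They show that PJR+, unlike EJR+, becomes coNP-complete to test when only one given value of $\ell$ is checked. Thus finding a group with few winners can be hard in itself. Their result concerns a variant of PJR+ on unrestricted ballots, and does not separate PJR from EJR.

We answer the question in both directions. On every domain with four mild closure properties, an efficient test for PJR yields an efficient test for EJR. The converse fails, unless P = NP, on several natural domains. Our main example lies in the two-dimensional Euclidean model of Godziszewski et al. (2021), in which many committee rules are NP-hard to compute. Groups in this model can agree on exponentially many different sets of candidates. Nevertheless, given the embedding, we test EJR in polynomial time whenever one side of the election has a bounded number of distinct radii. This includes the usual case of point candidates and voters with individual approval radii. Testing PJR, in contrast, is coNP-complete with two candidate radii.

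The tests also differ for the rectangular ballots of Springham et al. (2026), for ballots that combine at most three party lists, and for the parameter $a$. Table 1 gives the comparison.

| Restriction or parameter | Testing EJR | Testing PJR | Reference |
|---|---|---|---|
| Euclidean line | in P | in P | Th. 7 |
| Euclidean plane, at most $t$ candidate radii, fixed $t\ge2$ | in P | coNP-complete | Th. 6, 2 |
| Euclidean space $\mathbb R^3$, point candidates | coNP-complete | coNP-complete | Th. 4 |
| Boxes in a fixed dimension $D\ge 2$ | in P | coNP-complete | Th. 8, 3 |
| At most three parties per ballot | in P | coNP-complete | Th. 8, 3 |
| Parameter $a$ | in FPT | coW[1]-hard | Th. 8, 3 |
| Parameter $d$ | in FPT | in FPT | Th. 8 |

*Table 1: Testing EJR versus testing PJR. Geometric representations are part of the input.*

## 2. Approval-based Committee Voting, Representation Properties and Domains

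Write $[z]=\{1,\dots,z\}$. A *profile* consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, and a ballot $A_i\subseteq C$ for each $i\in N$. A *committee* is a set $W\subseteq C$ of size $k\geq1$, and its members are *winners*. A *group* is a nonempty set $X\subseteq N$. We write
$$I(X)=\bigcap_{i\in X}A_i,\qquad \mathrm{rep}_{\mathrm{EJR}}(W,X)=\max_{i\in X}|W\cap A_i|,\qquad \mathrm{rep}_{\mathrm{PJR}}(W,X)=\Big|W\cap\bigcup_{i\in X}A_i\Big|.$$
We omit the subscript when a statement applies to each of the two axioms.

**Definition 1 (EJR and PJR).** A group $X$ and an integer $\ell\in[k]$ form a *violation* of the axiom if
$$|X|\ge \ell\,\frac nk,\qquad |I(X)|\ge\ell,\qquad \mathrm{rep}(W,X)<\ell .$$
The committee $W$ *satisfies* the axiom if there is no violation.

To *test* an axiom is to decide whether a given committee satisfies it for a given profile. A violation can be checked in polynomial time, so both tests are in coNP on every domain.

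A *clone* of a voter is a new voter with the same ballot. A clone of a candidate is a new candidate approved by the same voters. A *party* is a maximal set of candidates approved by the same voters, so every ballot is a union of parties.

**Definition 2 (Closed domain).** A *domain* is a class of profiles. It is *closed* if it is preserved by deleting a voter, cloning a voter, cloning a candidate, and adding a candidate whom nobody approves.

**Definition 3 (Euclidean and box profiles).** In a $D$-dimensional *Euclidean profile*, each voter or candidate $v$ has a position $\mathbf p_v\in\mathbb Q^D$ and a rational radius $r_v\ge0$, and
$$c\in A_i\iff \|\mathbf p_i-\mathbf p_c\|\le r_i+r_c .$$
In a $D$-dimensional *box profile*, candidates are points of $\mathbb Q^D$, and each voter approves those in a closed axis-parallel box.

These profiles are always given with their representations, on which the four operations are easy to perform. A clone copies the data of its original, and an unapproved candidate is placed far away, with a radius already in use. Hence the domains in the first five rows of Table 1 are closed.

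We reduce from two problems. CLIQUE asks whether a graph has $\kappa$ pairwise adjacent vertices. BALANCED BICLIQUE asks whether a bipartite graph contains $K_{\kappa,\kappa}$. Both are NP-complete (Garey and Johnson, 1979). CLIQUE is W[1]-hard with parameter $\kappa$ (Downey and Fellows, 1995). Under the Exponential Time Hypothesis (ETH), it cannot be solved on $\nu$-vertex graphs in time $f(\kappa)\nu^{o(\kappa)}$ for any computable $f$ (Chen et al., 2006).

An instance of CLIQUE will always have vertex set $[\nu]$ and $s$ edges. We put $h=\binom\kappa2$ and assume $3\le\kappa\le\nu$ and $s\ge h$.

## 3. Results

We begin with the general reduction. Its first ingredient replaces the quota $\ell n/k$ by a threshold that does not depend on $\ell$.

**Lemma 1.** *Suppose that all voters approve a candidate $c$, and let $W_0\subseteq C$ and $x\in[n]$. By cloning $c$ and adding unapproved candidates, one can construct in polynomial time a profile and a committee $W$ with the following property. For each of the two axioms, $W$ fails the axiom if and only if the original profile has a group $X$ with*
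$$|X|\ge x\quad\text{and}\quad |I(X)|>\mathrm{rep}(W_0,X).$$

*Proof.* Put $w=|W_0|+1$ and $q=(x-1)w$. Add $q$ clones of $c$ and $(n-x)w+1$ unapproved candidates. Let $W$ consist of $W_0$ and all the new candidates. Then $k=nw$. With $I(X)$ evaluated in the original profile, $(X,\ell)$ is a violation exactly when
$$|X|\ge \ell/w\quad\text{and}\quad q+\mathrm{rep}(W_0,X)<\ell\le q+|I(X)| .$$
These conditions imply $|X|>q/w=x-1$ and $|I(X)|>\mathrm{rep}(W_0,X)$.

Conversely, given a group as in the statement, take $\ell=q+\mathrm{rep}(W_0,X)+1$. Then $\ell\le xw\le k$, so $(X,\ell)$ is a violation. ∎

The construction has $k\ge n$, but this is inessential. Replacing every voter by the same number of copies does not affect either axiom.

Let COHESIVE GROUP be the problem of deciding, for a profile and positive integers $x$ and $\ell$, whether some group $X$ has $|X|\ge x$ and $|I(X)|\ge\ell$. The next lemma encodes it without leaving a closed domain. As in the reduction of Aziz and Huang (2016), it uses $\ell-1$ winners who are approved by only part of the group.

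**Lemma 2.** *Suppose that all voters approve a candidate $c$, and that $c'\in A_i\setminus A_j$ for two voters $i,j$. Let $x\in[n]$ and $\ell\in[m]$. By cloning and adding unapproved candidates, one can construct in polynomial time a profile and a committee $W$ for which the following are equivalent:*

1. *$W$ fails EJR;*
2. *$W$ fails PJR;*
3. *the original profile has a group $X\supseteq\{i,j\}$ with $|X|\ge x$ and $|I(X)|\ge\ell$.*

*Proof.* Add $n$ clones of $i$, $n$ clones of $j$, and a set $W_0$ of $\ell-1$ clones of $c'$. Apply Lemma 1 with threshold $2n+x$.

A group $X'$ of at least $2n+x$ voters omits fewer than $n$ voters, so it contains a copy of $i$ and a copy of $j$. Hence $\mathrm{rep}(W_0,X')=\ell-1$ for both axioms, and $I(X')\cap W_0=\emptyset$. Each of (1) and (2) therefore says that some such $X'$ agrees on $\ell$ original candidates.

Given such an $X'$, add to it $i$, $j$ and all their clones, and then remove the $2n$ clones. This leaves $I(X')$ unchanged and gives a group as in (3). Conversely, adding the $2n$ clones to a group as in (3) gives such an $X'$. ∎

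**Theorem 1.** *On every closed domain, testing EJR is equivalent to COHESIVE GROUP, and both reduce to testing PJR, under polynomial-time Turing reductions.*

*Proof.* A committee fails EJR if and only if, for some $\ell\in[k]$, the voters with fewer than $\ell$ approved winners include $\lceil \ell n/k\rceil$ voters who agree on $\ell$ candidates. This gives at most $k$ instances of COHESIVE GROUP, each obtained by deleting voters.

Now take an instance of COHESIVE GROUP, where we may assume $\ell\le m$. Groups whose members all cast the same ballot can be checked directly. Any other solution contains voters $i,j$ with $A_i\not\subseteq A_j$, and all its members approve some candidate $c$. Try every triple $(i,j,c)$ with $A_i\not\subseteq A_j$ and $c\in A_i\cap A_j$. Delete the voters who do not approve $c$ and, if at least $x$ voters remain, apply Lemma 2. The resulting profile lies in the domain, and one test of either axiom decides whether the triple extends to a solution. ∎

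We next show that testing PJR is hard in the plane. The reduction represents edges of a graph by winners that a group must avoid, and vertices by candidates on whom it must agree.

**Theorem 2.** *Testing PJR is coNP-complete on two-dimensional Euclidean profiles in which the candidates have two distinct radii.*

*Proof.* Take an instance of CLIQUE and number its edges $1,\dots,s$. Put $\tau=2\nu-1$, $\lambda=\kappa+1$ and $M=2s+1$.

*The profile.* For each edge $e\in[s]$ form a path with $\tau$ *nodes*
$$z_{e,1},\ z'_{e,1},\ z_{e,2},\ z'_{e,2},\ \dots,\ z'_{e,\nu-1},\ z_{e,\nu}.$$
Each node carries $\lambda$ candidates, and $W_0$ is the set of all these candidates. To approve a node means to approve its $\lambda$ candidates. There are also candidates $y_1,\dots,y_\nu$, and $\lambda h\tau+\kappa+1-\nu\ge1$ *universal* candidates approved by everyone. The remaining approvals are as follows.

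- For each pair of consecutive nodes on a path, $M$ *path voters* approve these two nodes and all of $y_1,\dots,y_\nu$.
- For each edge $e$ and each endpoint $j$ of $e$, one *link voter* approves $z_{e,j}$ and all of $y_1,\dots,y_\nu$ except $y_j$.

Apply Lemma 1 with $x=Mh(\tau-1)+2h$, which is at most $n$ because $h\le s$.

*Correctness.* Let $X$ be a group with $|X|\ge x$. Let $T$ be the set of nodes approved by some member of $X$, and let $J=\{j: y_j\notin I(X)\}$. A node is approved by at most $2M+1<x$ voters, so $|I(X)|=\lambda h\tau+\kappa+1-|J|$. Also $\mathrm{rep}_{\mathrm{PJR}}(W_0,X)=\lambda|T|$. Thus PJR fails if and only if some group of at least $x$ voters satisfies
$$\lambda\,(|T|-h\tau)+|J|\le\kappa. \tag{1}$$

Given a clique of size $\kappa$, take all path voters and link voters of its $h$ edges. This group has $x$ members, $|T|=h\tau$ and $|J|=\kappa$, so (1) holds.

Conversely, suppose that $|X|\ge x$ and (1) holds. There are fewer than $M$ link voters, so the path voters in $X$ come from at least $h(\tau-1)$ pairs of consecutive nodes. The forest that the paths induce on $T$ therefore has at least $h(\tau-1)$ edges. Each component has at most $\tau-1$ edges, so there are at least $h$ components and $|T|\ge h\tau$.

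Since $\lambda>\kappa$, inequality (1) forces $|T|=h\tau$ and $|J|\le\kappa$. Hence $T$ consists of exactly $h$ complete paths. These paths have exactly $x$ path and link voters in total, so all of them are in $X$. The corresponding $h$ edges of the graph thus have all their endpoints in $J$, and they form a clique of size $\kappa$.

*Placing the nodes and path voters.* Put $L=s+1$, $\eta=1/(5L)$ and $\rho_{e,j}=L-(-1)^je\in[2L-1]$. Give the candidates in $W_0$ radius $0$, and place the nodes at the distinct integer points
$$z_{e,j}=\big(2jL+(-1)^je,\ 0\big),\qquad z'_{e,j}=\big((2j+1)L,\ (-1)^j\rho_{e,j}\big).$$
Fix $e$ and $j<\nu$, and write $\rho=\rho_{e,j}$. Consider the two discs of radius $\rho$ with centres
$$\big((2j+1)L\mp\rho,\ (-1)^j\rho\big).$$
They are tangent to the horizontal axis at $z_{e,j}$ and $z_{e,j+1}$ respectively. Both are tangent at $z'_{e,j}$ to the vertical line through that point. A node $z'_{e',j'}$ with $j'\ne j$ lies either on the other side of the axis or at distance at least $4L>2\rho$ from this line. So each disc contains exactly one pair of consecutive nodes and no other node.

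By integrality, every other node has squared distance at least $\rho^2+1>(\rho+\eta)^2$ from the centre. Place the path voters of the pair at that centre, with radius $\rho+\eta$. They approve exactly the intended nodes.

*Placing the other candidates.* Put $B=(2\nu+1)L$ and $H=10LB^2$. Every node on the axis has the form $(\xi,0)$ with $L<\xi\le B$. Place the universal candidates at the origin, with radius $H$. Place $y_j$, also with radius $H$, at
$$\big(-2jL,\ -H+(2jL)^2/H\big).$$
Its squared distance from $(\xi,0)$ is
$$H^2+2\xi^2-(\xi-2jL)^2+\varepsilon_j,\qquad\text{where } \varepsilon_j=(2jL)^4/H^2\in[0,1]. \tag{2}$$
For a node on the axis this is at most $H^2+4B^2\le(H+\eta)^2$. Each path voter is at distance $\rho$ from such a node and has radius $\rho+\eta$. She therefore approves every $y_j$ and every universal candidate.

*Placing the link voters.* Place the link voter of $(e,j)$ at $z_{e,j}=(\xi,0)$, with radius $r=(2\xi^2-L^2)/(2H)\in(0,1)$. She approves that node, no other node, and the universal candidates. We have $(H+r)^2=H^2+2\xi^2-L^2+r^2$. By (2), she approves $y_{j'}$ exactly when
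$$(\xi-2j'L)^2\ge L^2+\varepsilon_{j'}-r^2 .$$
The right side lies in $(L^2-1,L^2+1]$. The left side is at most $(L-1)^2$ if $j'=j$, and at least $(L+1)^2$ otherwise. So she approves $y_{j'}$ exactly when $j'\neq j$.

All candidates have radius $0$ or $H$, the construction takes polynomial time, and Lemma 1 introduces no new radius. ∎

A simpler reduction handles rectangles, party lists and short ballots at once.

**Theorem 3.** *Consider two-dimensional box profiles in which each ballot contains at most three parties. On these profiles, testing PJR is coNP-complete, and it is coW[1]-hard with parameter $a$. Under ETH, it cannot be done in time $f(a)(nm)^{o(a)}$ for any computable $f$.*

*Proof.* Take an instance of CLIQUE. Place $2\kappa+1$ candidates at the origin. For each vertex $v$, place a candidate $v^+$ at $(v,\nu+1-v)$ and a candidate $v^-$ at the opposite point. A voter of *type* $(u,v)$ has the rectangle with opposite corners $u^-$ and $v^+$. She approves exactly $u^-$, $v^+$ and the candidates at the origin.

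Create two voters of type $(v,v)$ for each vertex $v$. For each edge $uv$, create one voter of type $(u,v)$ and one of type $(v,u)$. This gives $R=2\nu+2s$ voters. Add voters with empty ballots until $n=\kappa(\kappa+1)R$. Let $W$ consist of all candidates $v^\pm$ and enough unapproved candidates to make $k=(2\kappa+1)R$. Then
$$a=2\kappa+3,\qquad \frac nk=\frac{\kappa(\kappa+1)}{2\kappa+1}>1 .$$

If $Q$ is a clique of size $\kappa$, there are $\kappa(\kappa+1)$ voters with types in $Q\times Q$. They agree on $2\kappa+1$ candidates and approve $2\kappa$ winners between them, so PJR fails.

Conversely, let $(X,\ell)$ be a violation of PJR. No member of $X$ has an empty ballot. Let $T^-$ and $T^+$ be the sets of first and second coordinates of the types in $X$, and put $w=|T^-|+|T^+|$. Then $w<\ell$, and
$$(w+1)\frac nk\ \le\ |X|\ \le\ |T^-|\,|T^+|+|T^-\cap T^+|\ \le\ \frac{w^2+2w}{4}. \tag{3}$$
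If $T^-$ or $T^+$ were a singleton, the middle inequality would give $|X|\le w$, contradicting the first. Hence $I(X)$ contains only the candidates at the origin, so $\ell\le2\kappa+1$ and $w\le2\kappa$.

The function $(w^2+2w)/(4(w+1))$ is strictly increasing and equals $n/k$ at $w=2\kappa$. Thus $w=2\kappa$, and (3) holds with equality throughout. It follows that $T^-=T^+$ is a clique of size $\kappa$.

The reduction takes polynomial time and $a$ is linear in $\kappa$, which proves all three claims. ∎

In three Euclidean dimensions, EJR becomes hard as well. The proof adapts the classical example of two linked arcs whose Voronoi diagram has quadratic size.

**Theorem 4.** *Testing EJR and testing PJR are both coNP-complete on three-dimensional Euclidean profiles in which all candidates have radius $0$.*

*Proof.* Take an instance of BALANCED BICLIQUE with edge set $E\subseteq[\nu]\times[\nu]$, where $\kappa\le\nu$ and $\kappa^2\le|E|$. Put $H=3\nu^2$. For each $v\in[\nu]$, place candidates at
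$$y_v=(v,\ 0,\ H-v^2/H),\qquad y'_v=(0,\ v,\ -H+v^2/H).$$
For each edge $(\alpha,\beta)$, put $Q=\frac32(\alpha^2+\beta^2)$ and $z=(\alpha^2-\beta^2)/(4H)$. Create a voter at $\mathbf p=(-\alpha,-\beta,z)$ with radius $r=H+(2Q-1)/(4H)$. Expanding gives
$$\begin{aligned}
\|\mathbf p-y_v\|^2&=H^2+Q-(v-\alpha)^2+(v^2/H+z)^2,\\
\|\mathbf p-y'_v\|^2&=H^2+Q-(v-\beta)^2+(v^2/H-z)^2,\\
r^2&=H^2+Q-\tfrac12+\big((2Q-1)/(4H)\big)^2 .
\end{aligned}$$
The last term of each line lies in $[0,\frac14]$. So this voter approves all of these candidates except $y_\alpha$ and $y'_\beta$.

Add a candidate $c$ at the origin and a candidate $c'$ at $(0,0,3H)$. Add voters $i$ and $j$ at the origin, with radii $3H$ and $2H$. Everyone approves $c$. Voter $i$ approves all candidates, and $j$ approves all but $c'$.

Apply Lemma 2 with $x=\kappa^2+2$ and $\ell=2\nu-2\kappa+1$. Its third condition says that some $\kappa^2$ edges have at most $2\kappa$ endpoints in total. In a bipartite graph, this happens exactly when they form $K_{\kappa,\kappa}$. ∎

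Our last hardness result shows that the assumption about unapproved candidates cannot be dropped from Theorem 1, unless P = NP.

**Theorem 5.** *There is a domain, preserved by deleting voters and by cloning voters and candidates, on which testing PJR is in P and testing EJR is coNP-complete.*

*Proof.* Take the profiles in which, for every candidate, the voters who do not approve that candidate cast at most two distinct ballots. The three operations preserve this condition.

In a violation of PJR, some winner is approved by no member of the group, so the group casts at most two distinct ballots. We may enlarge it to include all voters with those ballots. Only $O(n^2)$ groups therefore need checking.

For EJR, take an instance of CLIQUE, and add isolated vertices until $\nu\ge\kappa+h$. Create one voter of each type $v\in[\nu]$, and add voters of type $0$ until $n=2\kappa(\nu+1)$. The candidates are as follows.

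- For each of the $\nu+1$ types, two candidates are approved by everyone except that type. These candidates form $W$.
- For each edge, one candidate is approved by everyone except its two endpoints.
- A further $2\nu+1-2\kappa-h$ candidates are approved by everyone.

We have $n/k=\kappa$, and every voter approves $2\nu=k-2$ winners. So EJR fails exactly when some group $X$ has $|X|\ge n-\kappa$ and $|I(X)|\ge2\nu+1$.

A group of this size contains a voter of type $0$. Let $J$ be the set of vertices whose voters it omits, and let $e(J)$ be the number of edges inside $J$. Then $|J|\le\kappa$ and
$$|I(X)|=(2\nu+1-2\kappa-h)+2|J|+e(J).$$
This reaches $2\nu+1$ exactly when $J$ is a clique of size $\kappa$. ∎

We now turn to algorithms, starting with the counterpart of Theorem 2. Listing the sets $I(X)$ is too slow in the plane. If the candidates are the vertices of a convex polygon, a large disc can omit any one of them, so every proper subset of $C$ can occur as $I(X)$.

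Instead, we count the voters and candidates that a solution excludes. Our counts may be too large in general, but every solution has a description for which they are exact. Inclusion–exclusion along a Delaunay triangulation (Naiman and Wynn, 1992; Edelsbrunner, 1995) and dynamic programming over convex polygons (Eppstein et al., 1992) are the ideas behind this approach. A bound on the number of radii was also used by Keil and Mondal (2024), with a different method, to find maximum cliques in disc graphs.

**Theorem 6.** *Consider two-dimensional Euclidean profiles in which the candidates have at most $t$ distinct radii, or the voters do. On these profiles, EJR can be tested with $(nm)^{O(t)}$ arithmetic operations, and hence in polynomial time for each fixed $t$.*

*Proof.* By Theorem 1, it suffices to decide whether there are $X\subseteq N$ and $S\subseteq I(X)$ with $|X|\ge x$ and $|S|\ge\ell$. This problem is symmetric in voters and candidates. We may therefore assume that $C$ is partitioned into classes $C_1,\dots,C_t$, each with a common radius.

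*Directions.* For a unit vector $\mathbf u$, define
$$f_c(\mathbf u)=\langle\mathbf p_c,\mathbf u\rangle-r_c,\qquad g_i(\mathbf u)=\langle\mathbf p_i,\mathbf u\rangle+r_i .$$
If $c\in A_i$, then $f_c\le g_i$ in every direction. If $c\notin A_i$, then $f_c>g_i$ in the direction of $\mathbf p_c-\mathbf p_i$. Collect these directions for all pairs with $c\notin A_i$, and add $(1,0)$ and $(-1,0)$. List the distinct directions counterclockwise as $\mathbf u_0,\dots,\mathbf u_K$. Then $1\le K\le nm+1$, and
$$c\in A_i\iff f_c(\mathbf u_j)\le g_i(\mathbf u_j)\ \text{ for all } j. \tag{4}$$

*Fences.* A *level* at index $j$ is a vector $\lambda=(\lambda_1,\dots,\lambda_t)$ with
$$\lambda_\sigma\in\{f_c(\mathbf u_j):c\in C_\sigma\}\cup\{-\infty\}.$$
There are at most $(m+1)^t$ levels at each index. A *fence* chooses one level at every index. If it chooses $\lambda$ at $j$, then

- a candidate $c\in C_\sigma$ *passes* at $j$ if $f_c(\mathbf u_j)\le\lambda_\sigma$;
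- a voter $i$ *passes* at $j$ if $\max_\sigma\lambda_\sigma\le g_i(\mathbf u_j)$.

Otherwise they *fail* at $j$. By (4), a voter who passes everywhere approves every candidate who passes everywhere.

For nonempty $S\subseteq C$, the *fence of $S$* chooses $\lambda_\sigma=\max_{c\in S\cap C_\sigma}f_c(\mathbf u_j)$ at each $j$, where $\max\emptyset=-\infty$. Under this fence, the members of $S$ pass everywhere, and so does every voter who approves all of $S$.

*Charges.* Call a voter or candidate a *survivor* if it passes at both $0$ and $K$. A *splitting* of an index interval $[\alpha,\beta]$ is empty if $\beta=\alpha+1$. Otherwise it consists of a triple $(\alpha,\gamma,\beta)$ with $\alpha<\gamma<\beta$, together with splittings of $[\alpha,\gamma]$ and $[\gamma,\beta]$. Given a fence and a splitting of $[0,K]$, we charge

- a surviving candidate once for each $j$ such that it passes at $j$ and fails at $j+1$;
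- a surviving voter once for each triple $(\alpha,\gamma,\beta)$ such that she passes at $\alpha$ and $\beta$ and fails at $\gamma$.

*Claim 1. For every fence and splitting, a survivor is charged if and only if it fails somewhere.*

A charge requires a failure. A surviving candidate who fails is charged at its first failure. For a surviving voter who fails, start with $[0,K]$ and maintain an interval $[\alpha,\beta]$ such that she passes at both ends and fails inside. Let $(\alpha,\gamma,\beta)$ be its triple. If she fails at $\gamma$, she is charged. Otherwise, move to a subinterval that contains a failure. The intervals shrink, so she is eventually charged.

*Claim 2. For the fence of any nonempty $S$, there is a splitting under which nobody is charged more than once.*

First let $c\in C_\sigma$ be a survivor, so that $S\cap C_\sigma\neq\emptyset$. Radii within a class are equal, so $c$ fails at $j$ exactly when
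$$\langle\mathbf p_c-\mathbf p_{c'},\mathbf u_j\rangle>0\quad\text{for all }c'\in S\cap C_\sigma .$$
These inequalities define an intersection of open half-circles, which is an arc or is empty. It does not contain $\mathbf u_0$. Hence the indices at which $c$ fails are consecutive, and $c$ is charged at most once.

For the voters, put $F(j)=\max_{c\in S}f_c(\mathbf u_j)$, so that $i$ passes at $j$ exactly when $g_i(\mathbf u_j)\ge F(j)$. We construct the splitting recursively. Let $\beta>\alpha+1$. Choose an affine function $\psi_0$ on $\mathbb R^2$ with $\psi_0(\mathbf u_\alpha)=F(\alpha)$ and $\psi_0(\mathbf u_\beta)=F(\beta)$. Choose an affine function $\varphi$ that vanishes at $\mathbf u_\alpha$ and $\mathbf u_\beta$ and is positive on the open counterclockwise arc from $\mathbf u_\alpha$ to $\mathbf u_\beta$. Put
$$\mu=\max_{\alpha<j<\beta}\frac{F(j)-\psi_0(\mathbf u_j)}{\varphi(\mathbf u_j)},\qquad \psi=\psi_0+\mu\varphi,$$
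and split at an index $\gamma$ attaining the maximum. Then
$$\psi(\mathbf u_j)\ge F(j)\ \text{ for }\alpha\le j\le\beta,\quad\text{with equality at }\alpha,\gamma,\beta. \tag{5}$$

We prove by induction on $\beta-\alpha$ that a voter charged in the splitting of $[\alpha,\beta]$ passes at $\alpha$ and $\beta$, and is charged there only once. This is vacuous if $\beta=\alpha+1$. It is also immediate for a voter charged only by the triple $(\alpha,\gamma,\beta)$.

Suppose that $i$ is charged in the splitting of $[\alpha,\gamma]$. By induction she is charged there once and passes at $\alpha$ and $\gamma$. She also fails at some $j$ with $\alpha<j<\gamma$. Let
$$\Gamma=\{\mathbf u:\|\mathbf u\|=1,\ g_i(\mathbf u)<\psi(\mathbf u)\}.$$
Since $g_i-\psi$ is affine, $\Gamma$ is a connected subset of the circle. By (5), it contains $\mathbf u_j$ but neither $\mathbf u_\alpha$ nor $\mathbf u_\gamma$. It therefore lies in the open counterclockwise arc from $\mathbf u_\alpha$ to $\mathbf u_\gamma$. Consequently
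$$g_i(\mathbf u_{j'})\ge\psi(\mathbf u_{j'})\ge F(j')\qquad\text{for }\gamma\le j'\le\beta .$$
Thus $i$ passes throughout $[\gamma,\beta]$ and receives no further charge in the splitting of $[\alpha,\beta]$. The case of a charge in the splitting of $[\gamma,\beta]$ is symmetric. This proves Claim 2.

*The algorithm.* Try every pair of levels $\lambda^0,\lambda^K$ at the indices $0$ and $K$. The pair determines the survivors, say $n'$ voters and $m'$ candidates. Keep these survivors fixed, and count only charges to them.

Let $\alpha<\beta$, let $\lambda,\lambda'$ be levels at $\alpha,\beta$, and let $0\le b\le m$. Consider all choices of levels and splittings on $[\alpha,\beta]$ that have these end levels and produce exactly $b$ candidate charges. Let $\mathrm{opt}(\alpha,\lambda,\beta,\lambda',b)$ be the least number of voter charges among them, or $\infty$ if there is no such choice.

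If $\beta=\alpha+1$, the value is $0$ when exactly $b$ surviving candidates pass at $\alpha$ and fail at $\beta$, and is $\infty$ otherwise. If $\beta>\alpha+1$, then
$$\mathrm{opt}(\alpha,\lambda,\beta,\lambda',b)=\min\big\{\mathrm{opt}(\alpha,\lambda,\gamma,\lambda'',b')+\mathrm{opt}(\gamma,\lambda'',\beta,\lambda',b-b')+\Delta\big\}.$$
The minimum is over $\alpha<\gamma<\beta$, levels $\lambda''$ at $\gamma$, and $0\le b'\le b$. The term $\Delta$ is the number of surviving voters who pass at $\alpha$ and $\beta$ and fail at $\gamma$, which the three levels determine.

Answer yes if, for some pair of end levels and some $b$,
$$m'-b\ge\ell\quad\text{and}\quad n'-\mathrm{opt}(0,\lambda^0,K,\lambda^K,b)\ge x .$$

If the algorithm answers yes, Claim 1 gives a fence under which at least $\ell$ candidates and $x$ voters pass everywhere. They form a solution. Conversely, let $(X,S)$ be a solution, and take the fence of $S$ with the splitting from Claim 2. The members of $X$ and $S$ survive and are never charged, and nobody is charged twice. There are thus at most $m'-|S|$ candidate charges and $n'-|X|$ voter charges, so the algorithm answers yes.

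There are at most $(m+1)^{2t}$ pairs of end levels, and each table is filled with $(nm)^{O(t)}$ operations. Every comparison in a pass test involves a single direction, hence a single square root of a rational number, and can be decided exactly by squaring. ∎

In one dimension both tests are easy, with no restriction on the radii. This covers the candidate-interval and voter-interval domains of Elkind and Lackner (2015).

**Theorem 7.** *On one-dimensional Euclidean profiles, PJR and EJR can both be tested in polynomial time.*

*Proof.* By Theorem 1, it suffices to treat PJR. Each voter or candidate $v$ is an interval $[L_v,R_v]$, and approval means intersection.

Try all values of $\alpha=\max_{i\in X}L_i$ and $\beta=\min_{i\in X}R_i$. For a group with these values, $I(X)$ is the set $S=\{c:L_c\le\beta,\ R_c\ge\alpha\}$. The group lies in $V=\{i:L_i\le\alpha,\ R_i\ge\beta\}$, and every voter in $V$ approves all of $S$. It therefore suffices, for each $\ell\le\min(|S|,k)$, to minimize $\mathrm{rep}_{\mathrm{PJR}}(W,X)$ over groups $X\subseteq V$ of size $\lceil\ell n/k\rceil$.

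Scan $V$ by increasing left endpoint, deciding whether to select each voter. Let $j$ be the current voter, and let $i^*$ be a previously selected voter with the largest right endpoint. If $j$ and a previously selected voter $i$ both approve $c$, then $L_c\le R_i\le R_{i^*}$ and $R_c\ge L_j\ge L_{i^*}$, so $i^*$ approves $c$ too. Selecting $j$ thus adds exactly $|W\cap(A_j\setminus A_{i^*})|$ winners, or $|W\cap A_j|$ if she is the first voter selected.

The minimum is therefore found by dynamic programming. A state records the position in the scan, the number of selected voters, and $i^*$. ∎

The remaining entries of Table 1 follow by direct enumeration, and we include them to complete the comparison.

**Theorem 8.** *Up to a factor polynomial in the input size:*

1. *EJR can be tested in time $2^{q}$ if each ballot contains at most $q$ parties, and hence in time $2^a$;*
2. *EJR can be tested in time $m^{2D}$ on $D$-dimensional box profiles;*
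3. *both axioms can be tested in time $2^d$.*

*Proof.* Suppose that we have a list of sets that includes every nonempty $I(X)$. For each listed set $S$ and each $\ell\le\min(|S|,k)$, count the voters with $S\subseteq A_i$ and $|W\cap A_i|<\ell$. EJR fails exactly when some count is at least $\ell n/k$.

For the first statement, $I(X)$ is a union of parties from one ballot, so a list of $n2^q$ sets suffices. For the second, $I(X)$ is the set of candidates in a box, which we may shrink until every facet meets a candidate. There are at most $m^{2D}$ such boxes.

For the third, every violating group consists of supporters of a single candidate. There are at most $m2^d$ such groups, and each can be checked directly. ∎

On closed domains, testing EJR is exactly as hard as finding a cohesive group, while testing PJR can remain hard after that problem has become easy. Our results leave two cases in the plane undecided: EJR with unrestricted radii on both sides, and PJR with a single candidate radius and unrestricted voter radii. We also do not know whether Theorem 6 holds when the embedding is not supplied.
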